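# A short proof of the branching theorem behind the modified Carlier algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-preemptive scheduling on one machine with release dates and a bound on the lateness. If the Schrage schedule violates the bound, a theorem of Sadykov gives either an infeasible subset of jobs, or a job that must precede or follow a whole set of jobs. We derive both alternatives from one claim, proved in three sentences: consecutive jobs of the Schrage schedule cannot be fitted into the half-open interval obtained by shifting their time span to the left. The proof is self-contained and applies to any late job, not only the first. We then deduce that the modified Carlier algorithm is correct, and that it terminates when the data are integers or the processing times are positive.

## 1 Introduction

We are given jobs $N=\{1,\dots,n\}$ and one machine, which handles one job at a time without preemption. Job $j$ becomes available at time $r_j$, needs $p_j\ge0$ time units and is due at time $d_j$. Its *lateness* is its completion time minus $d_j$. Given a constant $L'$, we look for a schedule in which no lateness exceeds $L'$, or else for a subset of jobs that already has no such schedule.

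The underlying decision problem is strongly $\mathcal{NP}$-complete [6]. Exact methods commonly start from the greedy schedule of Schrage [10]. McMahon and Florian [7] branched on jobs that delay a more urgent job in a greedy schedule. Carlier [1] obtained a binary branching rule, in which one job is placed either before or after a certain set. The same structure appears in the approximation algorithms of Potts [8] and of Hall and Shmoys [2]; see also Kacem and Kellerer [5].

Sadykov [9, Theorem 1] adapted Carlier's theorem to a fixed bound $L'$. He used it to extract infeasible subsets, and hence cuts, in a branch-and-check algorithm for $1\mid r_j\mid\sum w_jU_j$. His proof follows the classical pattern. It shows that a block of the Schrage schedule has no idle time, and writes the lateness of its last job as a sum over the block. It then makes one estimate for each alternative, the first through a lower bound taken from [1].

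Our contribution is a simpler proof of this theorem. A single claim about intervals replaces the block, the lateness formula and the two estimates. The choices of a first late job and of a last admissible starting job turn out to be unnecessary. The two properties of the Schrage schedule that we use are classical, and the algorithm is Sadykov's.

Section 2 gives the setting. Section 3 proves the theorem and applies it to the algorithm. Section 4 compares the argument with earlier proofs, and Section 5 concludes.

## 2 Infeasible subsets in the branch-and-check method

A *schedule* of $X\subseteq N$ orders the jobs of $X$ and gives each a starting time. No job starts before its release date or before its predecessor ends. The schedule is *feasible* if every $j\in X$ ends by $d_j+L'$. The set $X$ is *infeasible* if it has no feasible schedule. Deleting jobs from a feasible schedule leaves it feasible. We write $r_X=\min_{j\in X}r_j$ and $p_X=\sum_{j\in X}p_j$.

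In the branch-and-check method [4, 11], an integer program proposes a set of on-time jobs through binary variables $x_j$. This set is then tested with $L'=0$. An infeasible subset $X$ of it yields the cut
$$\sum_{j\in X}x_j\le |X|-1,$$
which becomes stronger when jobs are removed from $X$. This is why the test should return a subset, and not only a negative answer.

## 3 The modified Carlier algorithm

The *Schrage schedule* $\pi_\sigma$ is built from left to right. At the earliest time when the machine is free and an unscheduled job is available, it starts an available unscheduled job with the smallest due date. Ties are broken arbitrarily.

Number the jobs in the order of $\pi_\sigma$, and let $s_j$ and $C_j=s_j+p_j$ be their starting and completion times in $\pi_\sigma$. Two properties are immediate from the rule.

* **(P1)** If the machine is idle just before job $i$, that is $s_i>C_{i-1}$, then $r_j\ge s_i$ for all $j\ge i$.
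* **(P2)** If $j>i$ and $d_j<d_i$, then $r_j>s_i$.

**Theorem 1** *Let $b$ be any job with $\beta:=C_b-d_b-L'>0$.*

1. *Let $a\le b$ and $S=\{a,\dots,b\}$ satisfy*
$$s_a-r_S<\beta. \tag{1}$$
*If $d_j\le d_b$ for all $j\in S$, then $S$ is infeasible.*
2. *Suppose that some job before $b$ has a due date larger than $d_b$. Let $c$ be the last such job, and let $J=\{c+1,\dots,b\}$. Then every feasible schedule of a set containing $J\cup\{c\}$ places $c$ before all jobs of $J$ or after all of them.*

**Proof.** For $k\le b$, let
$$I_k=(s_k-\beta,\;C_b-\beta]=(s_k-\beta,\;d_b+L'].$$

*Claim: there is no $k\le b$ such that the jobs $k,\dots,b$ can all be scheduled inside $I_k$.*

Otherwise, take the largest such $k$ and a corresponding schedule. Since $I_k$ is open on the left, these jobs have total length less than $C_b-s_k$, so $\pi_\sigma$ is idle just before some job $i$ with $k<i\le b$. By (P1) none of $i,\dots,b$ is released before $s_i$, so the same schedule has them inside $I_i$, contrary to the choice of $k$.

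1\. By (1) and the assumption on the due dates, a feasible schedule of $S$ would lie inside $I_a$. The claim excludes this.

2\. Every $j\in J$ has $d_j\le d_b<d_c$, and hence $r_j>s_c$ by (P2). A feasible schedule therefore has $J$ inside $I_c$. If $c$ ran between two jobs of $J$, it would lie inside $I_c$ too, which the claim excludes. $\square$

**Remark.** Theorem 1 of [9] is the following special case. Take for $b$ the first job with lateness above $L'$, and for $a$ the last job $a\le b$ that satisfies (1). Such a job exists, since $a=1$ makes the left-hand side of (1) zero. If no job of $S$ has a due date larger than $d_b$, part 1 applies. Otherwise the last such job of $S$ is our job $c$, and part 2 applies to schedules of $N$.

Carlier's branching rule also follows. Let $b$ have maximum lateness in $\pi_\sigma$, and apply part 2 with $L'$ equal to the maximum lateness of any strictly better schedule.

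We now turn to the search tree. Each node $\nu$ has its own release and due dates, and its own Schrage schedule. In the situation of part 2, the node has two children, which differ from it only in the data of $c$:

* at $\nu^+$, the release date of $c$ becomes $r_J+p_J$;
* at $\nu^-$, the due date of $c$ becomes $d_b-p_J$.

The next statement is Theorem 2 of [9].

**Theorem 2** *Let $X$ be infeasible at $\nu^+$ and let $Y$ be infeasible at $\nu^-$. At the node $\nu$, the set $X$ is infeasible if $c\notin X$, the set $Y$ is infeasible if $c\notin Y$, and $J\cup X\cup Y$ is infeasible if $c\in X\cap Y$.*

**Proof.** The first two assertions hold because only the data of $c$ change. For the third, take a schedule of $J\cup X\cup Y$ that is feasible at $\nu$, and apply part 2 of Theorem 1.

If $c$ follows $J$, it starts no earlier than $r_J+p_J$, so $X$ has a feasible schedule at $\nu^+$. If $c$ precedes $J$, it ends by $d_b+L'-p_J$, so $Y$ has a feasible schedule at $\nu^-$. Both are contradictions. $\square$

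These theorems lead to the following procedure, which is called first on the original data. Job numbers are local to a node, while the returned sets consist of the jobs themselves.

**Algorithm 1** The modified Carlier algorithm of [9], procedure SEARCH$(\nu)$

1. Build $\pi_\sigma$. If it is feasible, output it and stop the whole search.
2. Choose $b$, $a$ and $S$ as in the remark above.
3. If $d_j\le d_b$ for all $j\in S$, return $S$.
4. Determine $c$ and $J$, and set $X:=$ SEARCH$(\nu^+)$. If $c\notin X$, return $X$.
5. Set $Y:=$ SEARCH$(\nu^-)$. If $c\notin Y$, return $Y$.
6. Return $J\cup X\cup Y$.

**Proposition 1** *Suppose that all $r_j,p_j,d_j$ are integers, or that all $p_j$ are positive. Then Algorithm 1 terminates, with either a feasible schedule of $N$ or an infeasible subset of $N$.*

**Proof.** Call $[r_j,d_j+L']$ the window of job $j$. At a branching we have $r_c\le s_c<r_J$ and $d_b<d_c$. Each child therefore shortens the window of $c$ by more than $p_J$. This is at least a fixed $\varepsilon>0$, namely $1$ for integer data and $\min_j p_j$ for positive processing times.

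Before the branching, the window of $c$ has nonnegative length, because $c$ precedes the first job that misses its bound. So each job plays the role of $c$ a bounded number of times along any path, and the binary tree is finite.

Windows never grow, so a schedule output in step 1 is feasible for the original data. By induction from the leaves, part 1 of Theorem 1 and Theorem 2 show that every returned set is infeasible at the node that returns it. $\square$

The version in [9] also returns $J$ or $J\cup\{c\}$ at once if its total length exceeds the time between its earliest release date and its largest value of $d_j+L'$. Such a set is infeasible, so these tests only prune the tree, and the proposition still holds.

**Example.** Take $L'=0$ and three jobs with $(r_j,p_j,d_j)$ equal to $(7,3,22)$, $(8,2,13)$ and $(9,4,15)$. The Schrage schedule runs them in $[7,10]$, $[10,12]$ and $[12,16]$. Thus $b=3$, $\beta=1$, $c=1$ and $J=\{2,3\}$.

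A feasible schedule has $J$ inside $I_1=(6,15]$. The three jobs have total length $9$, so they do not all fit there, and job 1 cannot run between the other two. At $\nu^+$ job 1 is released at time $14$, and the Schrage schedule has the feasible order $2,3,1$.

## 4 Comparison with earlier proofs

The earlier proofs are elementary too, and the saving lies in the number of steps. The proof in [9] needs:

1. the absence of idle time in $S$, deduced from the maximality of $a$;
2. an exact expression for the lateness of $b$;
3. Carlier's lower bound, and an estimate based on it for part 1;
4. a second expression for the lateness of $b$, and a separate estimate for part 2.

The classical analysis of the Schrage schedule [1, 2, 5, 8] likewise passes through a block without idle time and a formula for the objective value along it.

The proof above never establishes that a block has no idle time, since idle time only moves the claim to a larger index. It also never computes the lateness of a competing schedule. Of the lower bound, only the underlying fact remains, and it is used once: jobs processed within an interval cannot have a total length greater than the interval. Parts 1 and 2 are the cases $k=a$ and $k=c$ of the claim.

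The claim is a variant of the folklore fact that a one-machine schedule without avoidable idle time minimizes the makespan. Property (P2) is the usual observation about the delaying job, found in all the works just cited. What we add is the shifted half-open interval, which lets one short argument settle both parts.

Each of (P1) and (P2) is used once in the proof of Theorem 1, and neither can be dropped. To see this, take $L'=0$, $r_j=0$ and $p_j=1$.

* Start two jobs with due date $2$ at times $0$ and $2$. Then (P2) holds and (P1) fails. The hypotheses of part 1 hold with $a=1$ and $b=2$, yet the two jobs have a feasible schedule.
* Run four jobs with due dates $4,4,3,3$ in this order from time $0$, without idle time. Then (P1) holds and (P2) fails. Here $b=4$, $c=2$ and $J=\{3,4\}$, yet the order $3,2,4,1$ is feasible.

## 5 Conclusions

We have derived both alternatives of Sadykov's branching theorem from one statement about shifted intervals. The proof covers every job whose lateness exceeds the bound, and every starting job that satisfies (1). It also gives the branching rule for schedules of subsets, which is the form needed to combine infeasible sets in the search tree.

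A single Schrage schedule may therefore offer several infeasible subsets or several branchings. We have not tested whether choosing among them produces stronger cuts in practice.
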